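# On 3-receiver broadcast channels with 2-degraded message sets: the sharp factor 9/8, and capacity for long-packet erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two messages are broadcast over a discrete memoryless channel with finite alphabets. Two receivers want both messages, and a third wants only the first. Superposition coding is known to be suboptimal here, and we determine exactly how much it can lose. The capacity region always lies within 9/8 times the superposition region, and a channel with four inputs attains this factor. Extending the scheme to any fixed number of letters does not improve the worst case. With any number of receivers wanting both messages, the factor stays below 6/5.

We then consider three-receiver products of independent packet erasure channels with arbitrary erasure probabilities. We give a polygon that contains the normalized capacity region for every packet length $L$ and is achievable to within $O(L^{-1/2})$. If the third receiver has strictly the smallest capacity, the polygon also gives, for each fixed $L$, the exact slope of the boundary at the largest common rate. On the binary example of Nair and Yazdanpanah, no finite-letter superposition region equals the capacity region.

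## I. Introduction

Körner and Marton [1] proved that superposition coding is optimal for two receivers with degraded message sets. With three receivers and two messages there are two configurations. When only one receiver wants the second message, indirect decoding enlarges the superposition region [3]. This paper is about the other configuration, which was examined by Nair and Wang [4].

A discrete memoryless channel has finite alphabets, input $X$, and no feedback. The *private* receivers $Y_1,\dots,Y_K$ decode $(M_0,M_1)$, and one *common* receiver $Z$ decodes $M_0$. Unless stated otherwise, $K=2$. We write $\mathcal C$ for the capacity region. It depends only on the marginal channels, so we take the outputs to be conditionally independent given $X$. Rates are nonnegative and logarithms are binary. The two classical bounds are the following (see [4]).

**Bound 1 (inner).** Let $\mathcal S$ be the set of pairs satisfying
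$$R_0\le I(U;Z),\qquad R_1\le\min_k I(X;Y_k|U),\qquad R_0+R_1\le \min_k I(X;Y_k)$$
for some $p(u,x)$. Then $\mathcal S\subseteq\mathcal C$.

**Bound 2 (outer).** Let $\mathcal O$ be the set of pairs satisfying, for some $p(u_1,u_2,x)$ and $k=1,2$,
$$R_0\le I(U_k;Z),\qquad R_0+R_1\le I(U_k;Z)+I(X;Y_k|U_k),\qquad R_0+R_1\le I(X;Y_k).$$
Then $\mathcal C\subseteq\mathcal O$.

Let $\mathcal S_n$ be $1/n$ times Bound 1 for $n$ uses of the channel. Each $\mathcal S_n$ is achievable. Fano's inequality with $U=M_0$ shows that $\mathcal C$ is the closure of $\bigcup_n\mathcal S_n$.

Bound 1 is tight under various less noisy and more capable orderings, and when $Z$ is a function of $X$ [2]–[5]. Nair and Wang showed that the two bounds can differ, and sought to locate the weakness of the underlying techniques. The optimality of Bound 1 was later posed as [6, Open Problem 8.2]. Nair and Yazdanpanah [7] disproved it by showing $\mathcal S_2\ne\mathcal S$ for a product of two binary erasure channels.

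Two questions remain. How far can the bounds be from capacity? And what is the capacity of channels on which Bound 1 fails? We answer the first for all channels.

**Theorem 1.** *For every channel with $K=2$,*
$$\mathcal C\subseteq\tfrac98\,\mathcal S\qquad\text{and}\qquad\mathcal O\subseteq\tfrac32\,\mathcal C .$$
*Neither constant can be lowered. The first is attained by a channel with four inputs, and it cannot be lowered even if $\mathcal S$ is replaced by $\mathcal S_n$ for a fixed $n$.*

*For general $K$, the least constant such that $\mathcal C\subseteq\rho_K\mathcal S$ for every channel is*
$$\rho_K=\sup_{0<c<1}\ \frac1c\left(1-\frac{(1-c)^2}{(1-c/K)^K}\right)<\frac65. \tag{1}$$

Since $\rho_1=1$, this includes the two-receiver theorem of [1].

For the second question we take the family containing the example of [7]. A *parallel erasure channel* has $m$ subchannels, each carrying one packet of $L$ bits per use. A packet on subchannel $j$ reaches $Y_1$, $Y_2$ and $Z$ with probabilities $a_j$, $b_j$ and $q_j$, and is otherwise replaced by an erasure symbol. At each receiver, erasures are independent across subchannels and time. Put
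$$\mathcal C_L=\mathcal C/L,\qquad |a|=\sum_j a_j,\qquad C_{ab}=\min\{|a|,|b|\},\qquad d_j=|a_j-b_j|.$$
The subchannels on which $Z$ lies strictly between the private receivers form two sets,
$$\mathcal I=\{i: b_i<q_i<a_i\},\qquad \mathcal J=\{j: a_j<q_j<b_j\}.$$
For $j\in\mathcal I\cup\mathcal J$, let $\sigma_j=(q_j-\min\{a_j,b_j\})/d_j\in(0,1)$.

An *allocation* is a vector $g\in[0,1]^m$ together with numbers $\tau_{ij}\ge0$, $(i,j)\in\mathcal I\times\mathcal J$, such that
$$\sum_{j\in\mathcal J}\tau_{ij}\le d_ig_i\quad(i\in\mathcal I),\qquad \sum_{i\in\mathcal I}\tau_{ij}\le d_jg_j\quad(j\in\mathcal J).$$
For an allocation, set
$$r(g)=\min\{g\cdot a,\ g\cdot b\},\qquad z(g,\tau)=g\cdot q-\sum_{i,j}\tau_{ij}\sigma_i\sigma_j .$$
Let $\mathcal P$ be the convex polygon of pairs satisfying, for some allocation,
$$R_0\le |q|-z(g,\tau),\qquad R_1\le r(g),\qquad R_0+R_1\le C_{ab}. \tag{2}$$

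**Theorem 2.** *Fix $m$ and $a,b,q\in[0,1]^m$. Then $\mathcal C_L\subseteq\mathcal P$ for every $L$. Moreover, there is a constant $B=B(a,b,q)$ such that, for every $L$ and every $(R_0,R_1)\in\mathcal P$,*
$$\big((R_0-B/\sqrt L)^+,\ (R_1-B/\sqrt L)^+\big)\in\mathcal C_L .$$
*In particular, $\mathcal C_L\to\mathcal P$ as $L\to\infty$.*

One feature of the polygon is exact at every packet length.

**Theorem 3.** *Suppose $|q|<C_{ab}$, and let $\kappa$ be the infimum of $z(g,\tau)/r(g)$ over allocations with $r(g)>0$. For each fixed $L\ge1$,*
$$\max\{R_0:(R_0,R_1)\in\mathcal C_L\}=|q|-\kappa R_1+o(R_1)\qquad(R_1\downarrow0).$$
*For the channel of [7], with $L=1$, $a=(\frac12,\frac12)$, $b=(0,1)$ and $q=(\frac5{22},\frac{25}{34})$, we have $\kappa=\frac{160}{187}$ and $\mathcal S_n\ne\mathcal C$ for every $n$.*

To our knowledge, Theorem 2 and the example in Section II-D are the first capacity results in this setting for channels on which Bound 1 fails. We do not determine the capacity region of a general channel, or the whole of $\mathcal C_L$ at a fixed $L$.

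Several ingredients come from earlier work. The use of an auxiliary receiver in a converse follows Gohari and Nair [8]. Differentiating an entropy in an erasure probability is the device behind EXIT functions [9]. The concavity property of Section III-A and its use along a path come from submodular maximization [10]. The idea of repeating bits across subchannels and time appears in [7]. Our long-packet code combines the matrix encoding used in regenerating codes [11] with wiretap padding [12]. Theorem 3 uses pulse-position signalling, as in [13].

## II. Evaluation of the gap between the bounds

In this section $K$ is arbitrary.

### A. An inequality for a mixture of receivers

Let $c_1,\dots,c_K\ge0$ have sum at most one. Define an auxiliary receiver $J=(T,Y_T)$. Here $T$ is independent of everything else, equals $k$ with probability $c_k$, and equals $0$ otherwise; $Y_0$ is a constant. Thus
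$$I(X;J|U)=\sum_kc_kI(X;Y_k|U).$$

**Lemma 1.** *Suppose the outputs depend on $W$ only through $X^n$, and $I(X^n;Y_k^n|W)\ge nR$ for all $k$. Then*
$$I(X^n;J^n|W)\ge nR\Big(1-\prod_k(1-c_k)\Big).$$

*Proof.* The function $f(c)=\frac1nI(X^n;J^n|W)$ is a polynomial in $c$, with $f(0)=0$. Write $J_{\setminus i}$ for $J^n$ with its $i$th letter removed. Differentiating the probability of each $T_i$ in turn gives
$$\partial_kf=\frac1n\sum_iI(X^n;Y_{ki}|W,J_{\setminus i}).$$

Consider the term $I(X^n;Y_{ki}|W,J^n,Y_k^{i-1})$. On the event $T_i=k$ it vanishes. Given any other value of $T_i$, conditional independence of the outputs bounds it by
$$H(Y_{ki}|W,J_{\setminus i})-H(Y_{ki}|X_i)=I(X^n;Y_{ki}|W,J_{\setminus i}).$$
The chain rule now gives
$$nR\le I(X^n;J^n,Y_k^n|W)\le nf+n(1-c_k)\,\partial_kf .$$
Hence $(R-f)/(1-c_k)$ is nonincreasing in $c_k$ for $c_k<1$. Raising the coordinates from zero one at a time yields $R-f(c)\le R\prod_k(1-c_k)$. The case $c_k=1$ follows by continuity. ∎

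### B. An outer bound with one auxiliary variable

**Bound 3.** *For every $(R_0,R_1)\in\mathcal C$ there is a $p(x)$ such that $R_0+R_1\le\min_kI(X;Y_k)$ and, for all $c_k\ge0$ with $\sum_kc_k\le1$,*
$$R_0+\Big(1-\prod_k(1-c_k)\Big)R_1\le\max_{p(u|x)}\Big\{I(U;Z)+\sum_kc_kI(X;Y_k|U)\Big\}. \tag{3}$$

*Proof.* First take a point of $\mathcal S_n$, with auxiliary variable $W$ and input $X^n$. By Lemma 1, $n$ times the left side of (3) is at most $I(W;Z^n)+I(X^n;J^n|W)$. With $U_i=(W,Z^{i-1},J_{i+1}^n)$,
$$I(W;Z^n)\le\sum_i\big[I(U_i;Z_i)-I(J_{i+1}^n;Z_i|W,Z^{i-1})\big],$$
$$I(X^n;J^n|W)=\sum_i\big[I(X_i;J_i|U_i)+I(Z^{i-1};J_i|W,J_{i+1}^n)\big].$$
When these are added, the second terms cancel by the Csiszár sum identity [6, Ch. 2].

Let $Q$ be uniform on $\{1,\dots,n\}$, and put $U=(Q,U_Q)$ and $X=X_Q$. This gives (3), with a law $p(x)$ that does not depend on $c$. The same law satisfies the sum-rate constraint.

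By Carathéodory's theorem, $|\mathcal U|\le|\mathcal X|$ suffices in (3). The maximum is therefore upper semicontinuous in $p(x)$, and compactness extends the bound to the closure of $\bigcup_n\mathcal S_n$. ∎

### C. Comparison with the inner bound

We prove $\mathcal C\subseteq\rho_K\mathcal S$. Write $\beta(c)=(1-c/K)^K$. Since $\beta(c)\ge1-c$, we have $\rho_K\ge1$.

Fix $(R_0,R_1)\in\mathcal C$ and the law $p(x)$ supplied by Bound 3. Consider the vectors in $\mathbb R^{K+1}$ that are dominated by
$$\big(I(U;Z),\,I(X;Y_1|U),\dots,I(X;Y_K|U)\big)$$
for some $p(u|x)$. They form a closed convex set. It suffices to show that this set contains $(R_0,R_1,\dots,R_1)/\rho_K$, because the sum-rate constraint already holds.

Suppose it does not. Then there are weights $c_0,\dots,c_K\ge0$ such that, with $c=\sum_{k\ge1}c_k$,
$$c_0R_0+cR_1>\rho_KV,\qquad V=\max_{p(u|x)}\Big\{c_0I(U;Z)+\sum_{k\ge1}c_kI(X;Y_k|U)\Big\}. \tag{4}$$
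A constant $U$ shows that $V\ge c(R_0+R_1)$. Thus (4) forces $c_0>c$, and we may normalize so that $c_0=1$ and $c<1$.

By (3) and the inequality of arithmetic and geometric means,
$$R_0+(1-\beta(c))R_1\le V .$$
For $c=0$ this contradicts (4). For $c>0$, put $\theta=(1-c)/\beta(c)\in(0,1]$. Then
$$\begin{aligned}R_0+cR_1&=\theta\big[R_0+(1-\beta(c))R_1\big]+(1-\theta)(R_0+R_1)\\&\le V\Big(\theta+\frac{1-\theta}{c}\Big)=\frac Vc\Big(1-\frac{(1-c)^2}{\beta(c)}\Big)\le\rho_KV,\end{aligned}$$
which again contradicts (4). This proves the inclusion.

For $K=2$, the function in (1) is
$$\frac{1-3c/4}{(1-c/2)^2}=\frac98-\frac{(1-3c/2)^2}{8(1-c/2)^2},$$
so $\rho_2=9/8$. For general $K$, use $\beta(c)\le e^{-c}$ and
$$(1-c)^2e^c=\sum_{l\ge0}\frac{l^2-3l+1}{l!}\,c^l\ge1-c-\frac{c^2}2+\frac{c^3}6+\frac{5c^4}{24}.$$
Hence $\rho_K\le\max_{0\le c\le1}\big(1+\frac c2-\frac{c^2}6-\frac{5c^3}{24}\big)=\frac{97}{81}<\frac65$. The maximum occurs at $c=2/3$.

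### D. A channel that attains the factor

Fix $0<c<1$. Let $X=(A_1,\dots,A_K)\in\{0,1\}^K$ and $Y_k=A_k$. Let $Z$ be the mixture receiver of Section II-A with $c_k=c/K$.

**Proposition 1.** *For this channel,*
$$\mathcal S=\{R_0+cR_1\le c\},\qquad \mathcal C=\{R_0+(1-\beta(c))R_1\le c,\ \ R_0+R_1\le1\}.$$

*Proof.* In Bound 1,
$$I(U;Z)=I(X;Z)-\frac cK\sum_kH(A_k|U)\le c-cR_1.$$
The points $(c,0)$ and $(0,1)$, and the segment between them, lie in $\mathcal S$.

For the converse to $\mathcal C$, take $c_k=c/K$ in (3). The right side is then $I(X;Z)\le c$.

For achievability, work over $K$ uses. Let $B_l$, $l\in\mathbb Z_K$, and $D_{ki}$ be independent uniform bits. Send $A_{ki}=B_{k+i}\oplus D_{ki}$ at time $i$, and let $U=D$. The input is uniform. Given $U$, each private receiver learns all $K$ bits $B_l$, while $Z$ learns each of them with probability $1-\beta(c)$.

Use this choice with probability $\theta$, and otherwise take $U$ equal to a uniform input; include the selector in $U$. Bound 1 for $K$ uses then gives
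$$R_0\le c-\theta(1-\beta(c)),\qquad R_1\le\theta,\qquad R_0+R_1\le1.$$
Letting $\theta$ range over $[0,1]$ completes the proof. ∎

The two faces of $\mathcal C$ meet at $R_1=(1-c)/\beta(c)$. At that point, $(R_0+cR_1)/c$ equals the function in (1). So $\rho_K$ cannot be lowered.

For $K=2$ and $c=2/3$, the channel has four inputs. Its capacity region contains $(\frac14,\frac34)$, whereas Bound 1 is $R_0+\frac23R_1\le\frac23$. The ratio is exactly $9/8$.

**Remark 1.** This channel is skew-symmetric: swapping $A_1$ and $A_2$ exchanges the private receivers and only relabels $Z$. It therefore contradicts the extension to skew-symmetric channels announced in [4, Remark 3]. The relabelling argument there yields $I(X;Y_1|U_1)=I(X;Y_2|U_2)$, while its conclusion uses $I(X;Y_2|U_1)=I(X;Y_2|U_2)$. We do not rely on that argument.

### E. Comparison with the classical outer bound

Let $K=2$ and $(R_0,R_1)\in\mathcal O$. Obtain $U_k'$ by erasing $U_k$ independently, with a probability chosen so that $I(U_k';Z)=R_0$. The quantity $I(U_k';Z)+I(X;Y_k|U_k')$ is a convex combination of the two sum-rate bounds in Bound 2. Hence $I(X;Y_k|U_k')\ge R_1$.

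Let $U$ be $U_1'$, $U_2'$ or a constant, each with probability $1/3$, together with the selector. Then
$$I(U;Z)=\tfrac23R_0,\qquad I(X;Y_k|U)\ge\tfrac13R_1+\tfrac13I(X;Y_k)\ge\tfrac23R_1 .$$
Thus $\mathcal O\subseteq\frac32\mathcal S\subseteq\frac32\mathcal C$.

For sharpness, use the channel of Proposition 1 with uniform $X$, $U_1=A_2$ and $U_2=A_1$. This puts $(c/2,\,1-c/2)$ in $\mathcal O$. Every achievable pair has $(R_0+(c-c^2/4)R_1)/c\le1$, but at this point the same expression tends to $3/2$ as $c\to0$.

All of Theorem 1 is now proved except the assertion about $\mathcal S_n$, which is in Section IV-B.

## III. An outer bound for parallel erasure channels

### A. Entropy profiles

Let $V=(V_{jl})$ be a random $m\times n$ array of packets, and let $W$ be a finite-valued random variable. For $x\in[0,1]^m$, let $\Omega(x)$ contain each position $(j,l)$ with probability $x_j$, independently of the other positions and of $(V,W)$. The *profile* of $(V,W)$ is
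$$\phi(x)=\frac1{nL}H\big(V_{\Omega(x)}\,\big|\,W,\Omega(x)\big).$$
We call $n$ its length.

**Lemma 2.** *The region $\mathcal S_n/L$ is the union, over profiles of length $n$, of the pairs satisfying*
$$R_0\le|q|-\phi(q),\qquad R_1\le\min\{\phi(a),\phi(b)\},\qquad R_0+R_1\le C_{ab}. \tag{5}$$

*Proof.* For the profile of $(X^n,U)$, we have
$$I(X^n;Y_1^n|U)=nL\phi(a),\qquad I(X^n;Y_1^n)\le nL|a|,\qquad I(U;Z^n)\le nL(|q|-\phi(q)),$$
and likewise for $Y_2$. The inequalities are equalities when $X^n$ is uniform. Given any $(V,W)$, take an independent uniform array $D$, and put $X^n=V\oplus D$ and $U=(W,D)$. This makes the input uniform and preserves the profile. ∎

A profile is a polynomial of degree at most $mn$ with $\phi(0)=0$. Its derivatives are
$$\partial_j\phi(x)=\frac1{nL}\sum_{l=1}^nH\big(V_{jl}\,\big|\,W,\ V_{\Omega(x)\setminus\{(j,l)\}},\ \Omega(x)\big).$$
Each derivative lies in $[0,1]$. It is nonincreasing in every coordinate of $x$, since conditioning reduces entropy.

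Extend $\phi$ to $(-\infty,1]^m$ by
$$\phi(x)=\phi(x^+)-\sum_j(-x_j)^+ .$$
The $j$th derivative is now $1$ wherever $x_j<0$, so the one-sided derivatives remain nonincreasing in every coordinate. Consequently:

> $\phi$ is nondecreasing, and it is concave on every segment whose endpoints are ordered coordinatewise.

### B. An inequality along staircases

**Lemma 3.** *Let $\phi$ be a profile and $0\le R\le\min\{\phi(a),\phi(b)\}$. Let $u,v,w\ge0$ have sum one. Let $y\in[0,\infty)^m$ satisfy $y_i+y_j\ge\sigma_i\sigma_j$ for all $(i,j)\in\mathcal I\times\mathcal J$. Then*
$$R-\phi(q)\le wR+\sum_j\big(ua_j+vb_j-q_j+d_jy_j\big)^+. \tag{6}$$

*Proof.* By continuity we may assume $w>0$. Put $\psi=R-\phi$. We move from $q$ towards the origin by alternately retreating from $a$ and from $b$. The vector $y$ determines the order of the moves.

*Step 1: one move.* For $p\in\{a,b\}$ and $0<\lambda\le1$, define
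$$x_j'=x_j-(\lambda^{-1}-1)(p_j-x_j)^+ .$$
Write $x\vee p$ for the coordinatewise maximum. Then $x'\le x\vee p$ and $x=\lambda x'+(1-\lambda)(x\vee p)$. Also $\psi(x\vee p)\le\psi(p)\le0$. Concavity of $\phi$ on this segment gives
$$\psi(x)\le\lambda\,\psi(x'). \tag{7}$$

*Step 2: a sequence of moves.* Consider a path in the square $0\le s,t<1$ that starts at $(0,0)$ and consists of finitely many rightward and upward segments. Carry a point $x$ along it, starting from $x=q$, by these rules:

- On a rightward segment, coordinates with $x_j\ge a_j$ stay fixed. The others keep $(1-s)(a_j-x_j)$ constant.
- On an upward segment, coordinates with $x_j\ge b_j$ stay fixed. The others keep $(1-t)(b_j-x_j)$ constant.

Every coordinate is nonincreasing, and each segment is a move of Step 1. By (7),
$$\psi(q)\le(1-s)(1-t)\,\psi(x). \tag{8}$$
The rules also give
$$d\big[(1-s)(1-t)x_j\big]=-\max\{a_j,x_j\}(1-t)\,ds-\max\{b_j,x_j\}(1-s)\,dt. \tag{9}$$
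Define $\hat u=\int(1-t)\,ds$ and $\hat v=\int(1-s)\,dt$ along the path so far. Then $\hat u+\hat v+(1-s)(1-t)=1$.

*Step 3: the choice of path.* On $[0,1]$, let
$$F(s)=\max\Big(\{0\}\cup\{s\sigma_j-y_j:j\in\mathcal J\}\Big).$$
This function is convex and piecewise linear, with $F(0)=0$ and slopes in $[0,1)$. Let $\Gamma$ be the graph $t=F'(s)$, completed by vertical segments to a staircase from $(0,0)$ to the line $s=1$. For $i\in\mathcal I$ and $j\in\mathcal J$, the hypothesis on $y$ and the definition of $F$ give
$$\int_\Gamma(\sigma_i-s)^+dt=F(\sigma_i)\le y_i,\qquad \int_\Gamma(\sigma_j-t)^+ds=\max_{0\le s\le1}\{s\sigma_j-F(s)\}\le y_j. \tag{10}$$

Follow $\Gamma$ until $\hat u=u$ or $\hat v=v$ first occurs. In the first case, continue straight up until $\hat v=v$. In the second, continue straight to the right until $\hat u=u$. These events do occur, because $\hat u+\hat v$ would reach $1>u+v$ at the edge of the square.

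At the end of the path, $(1-s)(1-t)=w$. Let $x^*$ be the final point. From (8) and the extension of $\phi$,
$$\psi(q)\le wR+\sum_j(-wx_j^*)^+. \tag{11}$$

*Step 4: the final point.* Integrating (9) gives
$$-wx_j^*=ua_j+vb_j-q_j+\int(x_j-a_j)^+(1-t)\,ds+\int(x_j-b_j)^+(1-s)\,dt .$$
In view of (11), it suffices to show that the two integrals sum to at most $d_jy_j$ whenever $x_j^*<0$.

If $q_j\ge\max\{a_j,b_j\}$, the coordinate never moves, so $x_j^*\ge0$. If $q_j\le\min\{a_j,b_j\}$, both integrals vanish.

Let $i\in\mathcal I$. The first integral vanishes. While $x_i\ge b_i$, upward segments do not affect $x_i$, so $(1-s)(a_i-x_i)=d_i(1-\sigma_i)$. It follows that, along the whole path,
$$(1-s)(x_i-b_i)^+=d_i(\sigma_i-s)^+ .$$
If $x_i^*<0$, the path therefore ends with $s>\sigma_i$. Its last segment, which may leave $\Gamma$, contributes nothing to the second integral: either $dt=0$ there, or $s>\sigma_i$ throughout. By (10), that integral is at most $d_iy_i$.

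For $j\in\mathcal J$, exchange the roles of $s$ and $t$ and use the second half of (10). ∎

### C. The converse to Theorem 2

Let $(R_0,R_1)$ satisfy (5). Consider the linear program that maximizes $r'-z(g,\tau)$ over allocations and real $r'$, subject to
$$r'\le g\cdot a,\qquad r'\le g\cdot b,\qquad r'\le R_1 .$$
It is feasible and bounded. Attach multipliers $u,v,w$ to these three constraints. Attach $y_j$ to the allocation constraint at $j\in\mathcal I\cup\mathcal J$, and set $y_j=0$ elsewhere. The Lagrangian is
$$(1-u-v-w)r'+wR_1+\sum_jg_j(ua_j+vb_j-q_j+d_jy_j)+\sum_{i,j}\tau_{ij}(\sigma_i\sigma_j-y_i-y_j).$$
Maximize it over $r'\in\mathbb R$, $g\in[0,1]^m$ and $\tau\ge0$. The result is finite exactly when $u+v+w=1$ and $y_i+y_j\ge\sigma_i\sigma_j$, and it then equals the right side of (6) with $R=R_1$.

By Lemma 3 and strong duality, an optimal solution satisfies
$$R_1-\phi(q)\le r'-z(g,\tau),\qquad r'=\min\{R_1,r(g)\}.$$
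Put $\delta=R_1-r'\in[0,R_1]$. Then $\phi(q)\ge z(g,\tau)+\delta$, so $(R_0+\delta,R_1-\delta)$ satisfies (2).

The allocation $g=(1,\dots,1)$, $\tau=0$ shows that $(0,R_0+R_1)\in\mathcal P$. The point $(R_0,R_1)$ lies on the segment between these two points, so it belongs to $\mathcal P$. Hence $\mathcal S_n/L\subseteq\mathcal P$ for all $n$, and taking the closure gives $\mathcal C_L\subseteq\mathcal P$. ∎

## IV. Revisiting the inner bound

### A. A matrix code that achieves the polygon

Fix $i\in\mathcal I$ and $j\in\mathcal J$. Put
$$n_1=\lfloor L/d_i\rfloor,\qquad e_1=\lfloor b_iL/d_i\rfloor,\qquad n_2=\lfloor L/d_j\rfloor,\qquad e_2=\lfloor a_jL/d_j\rfloor .$$
Choose independent uniform binary matrices: $M$ of size $L\times L$ and, for $k=1,2$, $P_k$ of size $e_k\times L$ and $G_k$ of size $n_k\times(L+e_k)$. The *matrix code* for $(i,j)$ places the rows of
$$G_1\begin{pmatrix}M\\P_1\end{pmatrix}\qquad\text{and}\qquad G_2\begin{pmatrix}M^{\mathsf T}\\P_2\end{pmatrix}$$
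on subchannels $i$ and $j$, respectively. The matrices $G_1,G_2$ are part of the conditioning variable $W$.

The padding $P_1$ essentially hides $M$ from $Y_2$ on subchannel $i$, and $P_2$ does the same for $Y_1$ on subchannel $j$. So almost none of the packets reaching a private receiver are redundant. Receiver $Z$ gets past both paddings. It learns combinations of rows of $M$ on one subchannel and combinations of columns on the other, and these overlap. The overlap lowers $\phi(q)$, which raises the common rate in (5).

**Claim 1.** *Let $x\in\{a,b,q\}$. The entropy of the delivered packets of this code, given $G_1,G_2$ and the erasure pattern, is*
$$L(n_1x_i+n_2x_j)-L^2\,\frac{(x_i-b_i)^+}{d_i}\,\frac{(x_j-a_j)^+}{d_j}+O(L^{3/2}),$$
*with an implied constant depending only on $a,b,q$.*

The Appendix proves this claim. The subtracted term is zero for $x=a$ and $x=b$, and equals $L^2\sigma_i\sigma_j$ for $x=q$.

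Now fix an allocation and a large length $n$. For each pair $(i,j)$, place $\lfloor n\tau_{ij}/L\rfloor$ independent copies of its matrix code on disjoint positions. The allocation constraints ensure that at most $ng_j$ positions are used on each subchannel $j$. Add independent uniform packets until $\lfloor ng_j\rfloor$ positions are used, and set the remaining packets to zero.

Entropies add over these independent pieces. For all $n$ large enough in terms of $L$, Claim 1 gives
$$\min\{\phi(a),\phi(b)\}\ge r(g)-B/\sqrt L,\qquad \phi(q)\le z(g,\tau)+B/\sqrt L. \tag{12}$$
The constant $B$ does not depend on the allocation, since $\tau_{ij}\le1$. Lemma 2 completes the proof of Theorem 2. ∎

### B. Comparison with a fixed number of letters

We finish the proof of Theorem 1. Fix $n$, and take
$$m=2,\qquad a=(\epsilon,0),\qquad b=(0,\epsilon),\qquad q=(\epsilon/3,\epsilon/3).$$
The allocation $g=(\frac34,\frac34)$, $\tau_{12}=\frac34\epsilon$ shows that $\epsilon(\frac14,\frac34)\in\mathcal P$.

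For a profile of length $n$, let $\eta=\frac1{nL}\sum_{j,l}H(V_{jl}|W)$. Subadditivity of entropy gives $\phi(a)+\phi(b)\le\epsilon\eta$. Counting only the patterns that deliver exactly one packet gives $\phi(q)\ge\frac\epsilon3(1-\frac\epsilon3)^{2n-1}\eta$. By Lemma 2, for every $L$, the region $\mathcal S_n/L$ satisfies
$$R_0+\tfrac23\big(1-\tfrac\epsilon3\big)^{2n-1}R_1\le\tfrac23\epsilon .$$

Suppose $\mathcal C\subseteq\rho\,\mathcal S_n$ for all channels. Letting $L\to\infty$ in Theorem 2 gives
$$\tfrac14+\tfrac12\big(1-\tfrac\epsilon3\big)^{2n-1}\le\tfrac23\rho .$$
Letting $\epsilon\to0$ gives $\rho\ge9/8$. ∎

### C. Short packets

At low private rates, short packets can imitate long ones.

**Lemma 4.** *Let $\phi$ be a profile for packet length $L'$, and let $L\ge1$. Put $\gamma=L'2^{-L'}/L$. There is a profile $\tilde\phi$ for packet length $L$ such that, on $[0,1]^m$,*
$$\gamma\phi\le\tilde\phi\le\gamma(\phi+m/L').$$

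*Proof.* Replace each long packet $V_{jl}$ by a frame of $2^{L'}$ short packets on subchannel $j$. All are zero except for a fixed nonzero packet at the position indexed by $V_{jl}$.

Let $O$ be the observation of the frames. Let $O'$ record $V_{jl}$ if the nonzero packet of its frame is delivered, and an erasure otherwise. Then $O'$ is a function of $O$, and it is distributed as the output of the long-packet channel. It therefore suffices to prove
$$I(V;O|W,O')\le nm,$$
where $n$ is the length of $\phi$.

Given $(V,W,O')$, the delivery patterns of the frames are independent. If the nonzero packet is delivered, the law of the pattern is determined by $O'$. If it is not, the pattern is i.i.d. Bernoulli$(x_j)$ conditioned on one position being erased. This law has relative entropy $\log\frac1{1-x_j}$ from the unconditioned law, which does not depend on $V$. Bounding mutual information by relative entropy to the product of these reference laws gives
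$$I(V;O|W,O')\le n\sum_j(1-x_j)\log\frac1{1-x_j}\le nm. \qquad∎$$

*Proof of Theorem 3.* The inclusion $\mathcal C_L\subseteq\mathcal P$ gives $R_0\le|q|-\kappa R_1$ whenever $R_1>0$.

For the other direction, fix an allocation with $r(g)>0$. Apply (12) with packet length $L'$, and then Lemma 4. As $L'\to\infty$, the resulting profiles satisfy
$$\limsup\frac{\tilde\phi(q)}{\min\{\tilde\phi(a),\tilde\phi(b)\}}\le\frac{z(g,\tau)}{r(g)} .$$
Since $\gamma\to0$ and $|q|<C_{ab}$, the sum-rate constraint in (5) is eventually inactive. Thus $\big(|q|-\tilde\phi(q),\ \min\{\tilde\phi(a),\tilde\phi(b)\}\big)$ is achievable. Time-sharing with $(|q|,0)$ proves the slope formula.

Now consider the channel of [7]. Here
$$|q|=\tfrac{180}{187}<1=C_{ab},\qquad d_1=d_2=\tfrac12,\qquad \sigma_1=\tfrac5{11},\qquad \sigma_2=\tfrac8{17}.$$
Using $\tau_{12}\le g_2/2$, we obtain
$$z(g,\tau)\ge\tfrac{85}{187}\,g\cdot a+\tfrac{75}{187}\,g\cdot b\ge\tfrac{160}{187}\,r(g).$$
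Equality holds at $g=(1,1)$, $\tau_{12}=\frac12$. Hence $\kappa=\frac{160}{187}$.

Suppose that $\mathcal S_n=\mathcal C$ for some $n$. By Lemma 2 and the slope formula, there are profiles of length $n$ for which $\phi(q)/\min\{\phi(a),\phi(b)\}$ tends to $\kappa$. Rescale them so that the minimum is $1$.

These polynomials have degree at most $2n$. By monotonicity, they are uniformly bounded on the rectangle between $0$ and $q$. A subsequence therefore converges coefficientwise to a polynomial $\phi$. The limit satisfies $\phi(0)=0$, $\phi(a),\phi(b)\ge1$ and $\phi(q)=\kappa$. Its partial derivatives are nonnegative and nonincreasing on $[0,1]^2$.

Concavity in each coordinate gives
$$\tfrac{160}{187}=\phi(q)\ge\tfrac6{11}\,\phi\big(0,\tfrac{25}{34}\big)+\tfrac5{11}\,\phi\big(\tfrac12,\tfrac{25}{34}\big)\ge\tfrac{75}{187}\,\phi(b)+\tfrac{85}{187}\,\phi\big(\tfrac12,\tfrac{25}{34}\big).$$
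This forces $\phi(\frac12,\frac{25}{34})=\phi(\frac12,\frac12)=1$, so $\partial_2\phi$ vanishes on the segment between these points. Being nonnegative and nonincreasing, it vanishes on $[\frac12,1]^2$. Being a polynomial, it vanishes identically. But then $\phi(b)=\phi(0,1)=\phi(0,0)=0$, a contradiction. ∎

## References

[1] J. Körner and K. Marton, "General broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[2] S. Diggavi and D. Tse, "On opportunistic codes and broadcast codes with degraded message sets," *IEEE Information Theory Workshop*, 2006.

[3] C. Nair and A. El Gamal, "The capacity region of a class of 3-receiver broadcast channels with degraded message sets," arXiv:0712.3327.

[4] C. Nair and Z. V. Wang, "On 3-receiver broadcast channels with 2-degraded message sets," arXiv:0806.4415.

[5] M. Salman and M. K. Varanasi, "Capacity results for the K-user broadcast channel with two nested multicast messages," arXiv:1812.10520.

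[6] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[7] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," *IEEE Int. Symp. Information Theory*, 2017.

[8] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[9] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[11] K. V. Rashmi, N. B. Shah and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

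[12] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs. Tech. J.*, vol. 63, 1984.

[13] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

## Appendix

### A. Proof of Claim 1

Fix $G_1,G_2$ and the erasure pattern. Let $\Lambda_k\subseteq\mathbb F_2^{L+e_k}$ be the span of the rows of $G_k$ whose packets are delivered. Let $\Lambda_k^0$ be its subspace of vectors whose last $e_k$ coordinates vanish, regarded as a subspace of $\mathbb F_2^L$.

The two subchannels reveal spaces of linear forms in $(M,P_1,P_2)$, of dimensions $L\dim\Lambda_1$ and $L\dim\Lambda_2$. A form lying in both spaces involves neither $P_1$ nor $P_2$. Their intersection is therefore
$$(\Lambda_1^0\otimes\mathbb F_2^L)\cap(\mathbb F_2^L\otimes\Lambda_2^0)=\Lambda_1^0\otimes\Lambda_2^0 .$$
Since $M,P_1,P_2$ are uniform, the entropy of the delivered packets is
$$L\dim\Lambda_1+L\dim\Lambda_2-\dim\Lambda_1^0\,\dim\Lambda_2^0. \tag{13}$$

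For $h\le h'$, the left kernel of a uniform binary $h\times h'$ matrix has expected size $1+(2^h-1)2^{-h'}\le2$. By Jensen's inequality and transposition, the expected rank of a uniform binary matrix is within $1$ of its smaller dimension.

The number $h$ of packets delivered on subchannel $i$ is binomial, so $\mathbb E|h-x_iL/d_i|=O(\sqrt L)$. The dimension of $\Lambda_1$ is the rank of a uniform $h\times(L+e_1)$ matrix. The difference $\dim\Lambda_1-\dim\Lambda_1^0$ is the rank of its last $e_1$ columns. We have $L+e_1=a_iL/d_i+O(1)$ and $e_1=b_iL/d_i+O(1)$. Also $x_i\le a_i$ for each of $x=a,b,q$. It follows that
$$\mathbb E\dim\Lambda_1=n_1x_i+O(\sqrt L),\qquad \mathbb E\dim\Lambda_1^0=\frac{L\,(x_i-b_i)^+}{d_i}+O(\sqrt L).$$
The same argument applies on subchannel $j$, with $a$ and $b$ exchanged. Finally, $\Lambda_1$ and $\Lambda_2$ are independent, so taking the expectation of (13) proves the claim. ∎
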